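\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\WW}{\mathbb W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sfp}{\mathsf p}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\TW}{\mathrm{TW}_{\mathrm{GUE}}}

\begin{document}
\title[Polymers with disorder-free strips]{Directed polymers with disorder-free strips in the intermediate disorder regime}
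\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the free energy fluctuations of a directed polymer in $1+1$ dimensions whose disorder is erased on a fixed number of time strips. The weights are positive and independent, with mean one and $j$-th absolute central moments $O(\beta^j)$, where $\beta=n^{-\alpha}$ and $\alpha\in(2/17,1/4)$. The remaining strips have width of order $n$, and on each of them the variance is constant and of order $\beta^2$. The rescaled free energy converges to the value of a variational problem built from independent Airy sheets. We prove that the upper tail of this limit is asymptotic to the Tracy--Widom GUE tail multiplied by $\kappa s^{3k/4}$, where $\kappa$ is explicit and $k$ is the number of erased strips with width of order $n$. In particular, if the remaining weights are identically distributed, GUE fluctuations survive exactly when every erased strip has width $o(n)$.
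\end{abstract}
\maketitle

\section{Introduction}
The free energy of a directed polymer in $1+1$ dimensions is expected to have Tracy--Widom GUE fluctuations for a wide class of environments. One setting where this can be proved beyond solvable models is the intermediate disorder regime of \cite{AKQ14}, in which the inverse temperature is $\beta=n^{-\alpha}$. Krishnan and Quastel \cite{KQ18} treated the log--Gamma polymer and weights sharing many moments with it. Ransford \cite{Ran25} reached general weights for $\alpha\in(1/5,1/4)$, and Agarwal \cite{Aga25} enlarged this range to $(2/17,1/4)$.

The main estimate of \cite{Aga25} concerns an auxiliary polymer, obtained by setting all weights in a time strip equal to one. There the strip has width $o(n)$ and is only a step in the proof. In this work we ask what erasing a strip does to the limit law. The answer is not clear from the usual picture of universality, since the path still spends time of order $n$ in the disorder, and the scale of the fluctuations does not change. We show that each erased strip of macroscopic width multiplies the upper tail of the limit by a factor of order $s^{3/4}$. The number of such strips can therefore be read off from the limit law, whatever centering and scaling are used.

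The closest earlier work is the physics paper of Barraquand, Le Doussal and Rosso \cite{BLR20} on the KPZ equation with a time-dependent noise variance. They convert a smooth positive variance into a quadratic potential by a change of variables. This transformation is singular when the variance jumps or vanishes, which is the case studied here. When only a strip at one end is erased, our limit is the supremum of an Airy$_2$ process minus a parabola. Such laws appear in \cite{QR19}, and related upper tail estimates are in \cite{FV21}. We are not aware of earlier results on these limit laws for interior strips.

\subsection{Polymer models}
Let $\omega_{i,j}$, $(i,j)\in\mathbb Z^2$, be random weights, whose laws may depend on $n$. The partition function is
\[
Z_n=\sum_{\pi}\prod_{(i,j)\in\pi}\omega_{i,j},
\]
where the sum is over up-right paths from $(0,0)$ to $(n,n)$. We call $i+j$ the time of a vertex. Fix $d\ge1$ and cut time into $d$ strips at integers $0=n_0<n_1<\dots<n_d=2n$ such that
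\[
(n_r-n_{r-1})/2n\to\tau_r,\qquad 1\le r\le d.
\]
The $r$-th strip has a fixed strength $c_r\ge0$. We call it \emph{erased} if $c_r=0$, and \emph{active} otherwise.

\begin{assumption}\label{ass}
No two erased strips are adjacent, $\tau_r>0$ for each active strip, and $\sum_r c_r^2\tau_r=1$. The weights are independent and, with $\beta=n^{-\alpha}$, satisfy the following.
\begin{enumerate}
\item $\omega_{i,j}>0$ and $\E\omega_{i,j}=1$.
\item For each $l\in\mathbb N$ there is $C_l$ such that $\E|\omega_{i,j}-1|^l\le C_l\beta^l$.
\item The weights with $n_{r-1}\le i+j<n_r$ have a common variance $v_r$. On erased strips $v_r=0$. On active strips $v_r\sim\sigma^2c_r\beta^2$, where $\sigma>0$ is a constant.
\end{enumerate}
\end{assumption}

The condition $\sum c_r^2\tau_r=1$ only fixes $\sigma$. The main example has $\omega_{i,j}=1$ on the erased strips and $\omega_{i,j}=e^{\beta\xi_{i,j}}/\E e^{\beta\xi_{i,j}}$ elsewhere, for non-degenerate i.i.d.\ variables $\xi_{i,j}$ with exponential tails.

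Let $\cL$ be the directed landscape \cite{DOV22}, and let $\cS(x,y)=\cL(x,0;y,1)+(x-y)^2$ be the stationary Airy sheet. Take independent copies $\cS_r$ of $\cS$, put $\theta_r=c_r^2\tau_r$, and set
\[
W_r(x,y)=\theta_r^{1/3}\cS_r\big(c_r\theta_r^{-2/3}x,\,c_r\theta_r^{-2/3}y\big)
\]
for active strips and $W_r=0$ for erased ones. Define
\begin{equation}\label{eq:X}
X=\sup_{x_1,\dots,x_{d-1}\in\R}\ \sum_{r=1}^d\Big(W_r(x_{r-1},x_r)-\frac{(x_r-x_{r-1})^2}{\tau_r}\Big),\qquad x_0=x_d=0.
\end{equation}
A strip with $\tau_r=0$ forces $x_r=x_{r-1}$, so it can be deleted from \eqref{eq:X}.

\begin{theorem}\label{thm:limit}
Let Assumption \ref{ass} hold with $\alpha\in(2/17,1/4)$. Put
\[
g_r=\frac{2v_r}{1+v_r},\qquad T=\sum_{r=1}^d g_r^2(n_r-n_{r-1}).
\]
Then
\[
\frac{\log Z_n-2n\log2+T/24}{(4\sigma^4\beta^4n)^{1/3}}\xrightarrow{d}X.
\]
If $\sup_{i,j}|\E(\omega_{i,j}-1)^3|=O(\beta^4)$, the same holds for all $\alpha\in(1/10,1/4)$.
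\end{theorem}

These ranges of $\alpha$ are the ones in \cite{Aga25}, whose Tracy--Widom theorem corresponds to $d=1$. Our main result describes the law of $X$.

\begin{theorem}\label{thm:tail}
Let $(c_r,\tau_r)$ be as in Assumption \ref{ass}, with all $\tau_r>0$, and let $k$ be the number of erased strips. As $s\to\infty$,
\[
\PP(X>s)\sim\kappa\,s^{3k/4}\,\PP(\TW>s),
\]
where
\[
\kappa=\prod_{r=1}^{d-1}\frac{c_r+c_{r+1}}2\ \prod_{r:\,c_r>0}\frac1{c_r}\ \prod_{r:\,c_r=0}\sqrt{32\pi\tau_r}.
\]
\end{theorem}

For example, erasing one interior strip of relative width $\tau$ from an i.i.d.\ environment multiplies the tail by $\sqrt{2\pi\tau}\,s^{3/4}$, wherever the strip is placed. Two cases provide a check on the constant. If all $c_r=1$, then $X$ has the GUE law and $\kappa=1$. If $d=2$, $c_2=0$ and $\tau_2\to1$, then $X$ tends to $2^{-2/3}\mathrm{TW}_{\mathrm{GOE}}$, and $\kappa\to\sqrt{8\pi}$ agrees with the known GOE tail.

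\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:limit}, suppose that all active strips have the same strength. Then there exist $a_n'\in\R$ and $b_n'>0$ with $(\log Z_n-a_n')/b_n'\xrightarrow{d}\TW$ if and only if every erased strip has width $o(n)$.
\end{corollary}

The proof shows more generally that two laws from Theorem \ref{thm:tail} with different pairs $(k,\kappa)$ are not related by an increasing affine map. So jumps in the variance also destroy GUE fluctuations whenever $\kappa\neq1$. We do not decide the case of unequal strengths with $k=0$ and $\kappa=1$.

No homogeneous log--Gamma polymer matches our second moments. We therefore compare the model directly with the stochastic heat equation. We use Lindeberg's method, as in \cite{KQ18,Ran25,Aga25}, but replace a whole block of time at each step. Section \ref{s:blocks} contains the estimates for this. Theorem \ref{thm:tail} is proved by the double sum method of Pickands \cite{Pic69}, using the estimates of Section \ref{s:peaks}. The Brownian tent shape of a high peak is known from \cite{GH22,GHZ23,LZ25}. We take the tangent construction from \cite{GH22}, and the use of shift invariance and disjoint paths from \cite{GHZ23}. To obtain exact constants, we observe that stationarity forces a one-sided coupling with the tent to be asymptotically sharp. The theorems are proved in Section \ref{s:proofs}.

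\subsection*{Notation}
Positive constants $C,c$ may vary between lines. They can depend on the fixed parameters and on the order of a moment, but not on $n$ or on the level $s$. We write $\|\cdot\|_j$ for the $L^j$ norm, $p_t$ for the centered Gaussian density of variance $t$, and $\sfp_t$ for the mass function of simple random walk at time $t$. By Stirling's formula, $\sfp_t\le Cp_t$ for $t\ge1$, and $\sfp_t(x)=(2+o(1))p_t(x)$ for $x=O(t^{2/3})$ of the right parity.

\section{Comparison with the continuum polymer}\label{s:blocks}
In this section Assumption \ref{ass} holds, $\alpha\in(0,1/4)$, and $n$ is large. We use the coordinates $(t,x)=(i+j,j-i)$. For a simple random walk $S$ with expectation $\mathbf E$, set
\[
\sZ(t,x;t',y)=\mathbf E\Big[\mathbf 1_{S_{t'}=y}\prod_{u=t}^{t'-1}\omega(u,S_u)\,\Big|\,S_t=x\Big],
\]
so that $Z_n=2^{2n}\omega_{n,n}\sZ(0,0;2n,0)$. Let $g(t)=g_r$ on $[n_{r-1},n_r)$. Let $\cZ(t,x;t',y)$ be the fundamental solution of
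\[
\partial_t\cZ=\tfrac12\partial_x^2\cZ+\sqrt{g(t)}\,\cZ\,\dot{\mathcal W},
\]
where $\dot{\mathcal W}$ is a space-time white noise independent of $\omega$. See \cite{AJRS22} for its basic properties on each strip. We shall use the moment formula \cite{BC95}: for constant $g$,
\begin{equation}\label{eq:FK}
\E\prod_{a=1}^j\frac{\cZ(0,x_a;t,z_a)}{p_t(z_a-x_a)}=\mathbf E\exp\Big(g\sum_{a<b}\int_0^t\delta\big(B_a(u)-B_b(u)\big)\,du\Big),
\end{equation}
where the $B_a$ are independent Brownian bridges from $x_a$ to $z_a$.

Fix $\delta_0\in(0,1)$. Choose $N=2^J$ so that $m:=2n/N$ lies in $[\beta^{-4+\delta_0},2\beta^{-4+\delta_0}]$, and put
\[
t_i=\lfloor im\rfloor\quad(0\le i\le N),\qquad \varepsilon=\beta m^{1/4}.
\]
We call $[t_i,t_{i+1}]$ a block. Note that $\varepsilon$ decays as a power of $n$. We first show that the disorder is weak across a few blocks.

\begin{lemma}\label{lem:short}
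Let $j\ge2$ and $1\le h\le3m$. For all lattice endpoints and all unit squares $I\subset\R^2$,
\begin{gather*}
\|\sZ(t,x;t+h,y)-\sfp_h(y-x)\|_j\le C\varepsilon\,p_h(y-x),\\
\Big\|\sup_{(x,y)\in I}\Big|\frac{\cZ(t,x;t+h,y)}{p_h(y-x)}-1\Big|\Big\|_j\le C\varepsilon.
\end{gather*}
\end{lemma}

\begin{proof}
Translate $(t,x)$ to the origin. The first difference equals
\[
\sum_{u=0}^{h-1}\sum_z\sZ(0,0;u,z)\,(\omega(u,z)-1)\,\sfp_{h-u}(y-z),
\]
which is a sum of martingale differences. Choose $A$ with $\sfp_u\le Ap_u$, and suppose inductively that $\|\sZ(0,0;u,z)\|_j\le2Ap_u(z)$ for $1\le u<h$. By the Burkholder and Minkowski inequalities, the squared $L^j$ norm of the sum is at most
\[
C\beta^2\Big(p_h(y)^2+\sum_{u=1}^{h-1}\sum_zp_u(z)^2p_{h-u}(y-z)^2\Big)\le C\beta^2\sqrt h\,p_h(y)^2.
\]
As $\varepsilon\to0$, this closes the induction and proves the first bound.

Let $R(x,y)$ be the ratio in the second bound. By hypercontractivity and the chaos expansion, the $L^j$ norms of $R-1$ and of the increments of $R$ are at most their $L^2$ norms when $g$ is replaced by the constant $(j-1)\max g$. The local time at zero of a standard Brownian bridge from $a$ to $b$ in time $h$ exceeds $z$ with probability
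\[
\exp\big(-[(|a|+|b|+z)^2-(a-b)^2]/2h\big).
\]
This lies between $e^{-(|a|+|b|+z)^2/2h}$ and $e^{-z^2/2h}$. The second moment case of \eqref{eq:FK} therefore gives
\[
\|R(x,y)-1\|_j\le C\varepsilon,\qquad\|R(x,y)-R(x',y')\|_j\le C\beta(|x-x'|+|y-y'|)^{1/2}.
\]
Kolmogorov's continuity criterion finishes the proof.
\end{proof}

\subsection{Measure of steep paths}
For $0\le i\le N-2$, put $\psi_i(dz)=\cZ(t_{i+2},z;2n,0)\,dz$, where $\psi_{N-2}$ is read as the unit mass at zero. Define a random probability measure on pairs $(x,z)$ by
\begin{equation}\label{eq:nu}
\nu_i(x,dz)=D_i^{-1}\,\sZ(0,0;t_i,x)\,p_{t_{i+2}-t_i}(z-x)\,\psi_i(dz),
\end{equation}
with $D_i$ the normalizing constant. This describes a polymer which is discrete before $t_i$, has no disorder for two blocks, and is continuous afterwards. We measure its steepness with
\[
w(y)=(1+|y|/\sqrt m)^4e^{2|y|/m},
\]
which satisfies $w(y+y')\le w(y)w(y')$. The next proof is a blockwise version of the dyadic arguments in \cite{BSS19} and \cite[Section 2]{Aga25}.

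\begin{proposition}\label{prop:steep}
For each $i$, with probability at least $1-Cn^{-10}$ we have $\int w(z-x)\,d\nu_i\le(\log n)^C$.
\end{proposition}

\begin{proof}
The measure $\nu_i$ is the law of $(x_i,x_{i+2})$ under a measure $\Q$ on sequences with $x_0=x_N=0$, whose density is proportional to $\prod_lK_l(x_l,x_{l+1})$. Here $K_l$ is the kernel $\sZ$, $p$ or $\cZ$ of the $l$-th block, according as $l<i$, $l\in\{i,i+1\}$ or $l>i+1$. The reference measure for $x_l$ is counting measure on $t_l+2\mathbb Z$ if $l\le i$, and Lebesgue measure otherwise.

Put $h_l=t_{l+1}-t_l$. Apply Lemma \ref{lem:short} with $j$ large and take a union bound. Outside an event of probability $Cn^{-10}$, for all $l$ and all $|x|,|y|\le n$,
\begin{equation}\label{eq:K}
c\,p_{h_l}(y-x)\,\mathbf 1_{|y-x|\le m^{2/3}}\le K_l(x,y)\le C\,p_{h_l}(y-x).
\end{equation}
We work on this event. Let $\Delta$ be either $x_{i+1}-x_i$ or $x_{i+2}-x_{i+1}$. By the Cauchy--Schwarz inequality, it suffices to bound $\Q[w(\Delta)^2]$.

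First consider $\Q^\circ$, which is $\Q$ conditioned on $\max_l|x_l|\le n$. Let $[0,N]=I_0\supset\dots\supset I_J$ be the dyadic intervals of indices which contain the block of $\Delta$. Let $s_a$ be the slope, in real time, of the chord of the path over $I_a$, so that $s_0=0$. Let $\mathcal B_a$ be the event that $a$ is the first index with $|s_{a+1}-s_a|>m^{-1/2}\log n$. If no $\mathcal B_a$ occurs, then $|\Delta|\le C\sqrt m\log^2n$, and so $w(\Delta)^2\le(\log n)^C$.

To treat $\mathcal B_a$, condition on the $x_l$ with $l$ outside the interior of $I_a$. This determines $s_0,\dots,s_a$, which we may assume to be $O(m^{-1/2}\log^2n)$. The path is then $o(n)$ at both ends of $I_a$. Let $\eta_l$ be its deviation from the chord, let $\ell$ be the number of blocks in $I_a$, and put $\mathcal E=\sum(\eta_{l+1}-\eta_l)^2/h_l$, summed over these blocks. The product of the Gaussian kernels over $I_a$ is a constant multiple of $e^{-\mathcal E/2}$. Moreover,
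\[
\int_{\max|\eta_l|\le\sqrt m}e^{-\mathcal E/2}\ge C^{-\ell}m^{(\ell-1)/2},\qquad\int e^{-\mathcal E/4}\le C^\ell m^{(\ell-1)/2},
\]
and the lower bound in \eqref{eq:K} applies throughout the first integral. We also have $w(\Delta)^2\le(\log n)^Ce^{\mathcal E/8}$, and $\mathcal E\ge c\ell\log^2n$ on $\mathcal B_a$. Hence
\[
\Q^\circ[w(\Delta)^2;\mathcal B_a]\le(\log n)^CC^\ell e^{-c\ell\log^2n}\le1.
\]
Summing over $a<J$ gives $\Q^\circ[w(\Delta)^2]\le(\log n)^C$.

A sequence leaving $[-n,n]$ has $\mathcal E\ge n/2$ on $I_0$. Since $\E K_l\le Cp_{h_l}$, the unnormalized integral of $w(\Delta)^2$ over such sequences has expectation at most $C^Ne^{-cn}$. By \eqref{eq:K}, the total weight is at least $C^{-N}m^{-1/2}$. As $N=o(n)$, Markov's inequality removes the conditioning.
\end{proof}

\subsection{Moments across a block}
Take $g$ constant and equal to one of the $g_r$, and let $\psi$ be a nonzero finite measure on $\R$. For $\bx\in\R^j$ define
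\[
u_t(\bx)=\E\prod_{a=1}^j\int\cZ(0,x_a;t,z)\,\psi(dz),\qquad U_t(x)=\int w(z-x)p_t(z-x)\,\psi(dz),
\]
and put $\Phi_t(\bx)=\prod_aU_t(x_a)$. The function $u_t$ is symmetric. We need its regularity on the closed chamber $\WW=\{x_1\le\dots\le x_j\}$.

\begin{lemma}\label{lem:reg}
The function $u$ is smooth on $(0,\infty)\times\WW$ and solves $\partial_tu=\frac12\sum_a\partial_a^2u$ there, with
\begin{equation}\label{eq:robin}
(\partial_{a+1}-\partial_a)u=-gu\quad\text{when }x_a=x_{a+1}.
\end{equation}
If $t\in[m/2,3m]$, $t'\in[t-1,t]$, and $\bx,\bx'\in\WW$ satisfy $|\bx-\bx'|_\infty\le1$, then
\[
|\nabla^\ell u_{t'}(\bx')|\le Cm^{-\ell/2}\Phi_t(\bx),\qquad0\le\ell\le4,
\]
where $C$ does not depend on $\psi$.
\end{lemma}

\begin{proof}
We use the propagator of the delta Bose gas \cite{TW08,PS11}, in a form which can be verified directly. For a permutation $\rho$, define $\rho\bz$ by $(\rho\bz)_{\rho(a)}=z_a$. Attach a variable $y_{ab}\ge0$ to each pair $a<b$ with $\rho(a)>\rho(b)$, and put $\mathbf y=\sum y_{ab}(\mathbf e_b-\mathbf e_a)$. Let $\chi$ be the unit mass at zero plus the measure $2ge^{gy}dy$ on $(0,\infty)$. For $\bx,\bz\in\WW$, set
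\[
\mathcal K_t(\bx,\bz)=\sum_\rho\int p_t^{\otimes j}\big(\bx-\rho(\bz+\mathbf y)\big)\prod\chi(dy_{ab}).
\]
Each vector $\mathbf e_b-\mathbf e_a$ occurring in $\mathbf y$ has a nonnegative inner product with $\bz-\rho^{-1}\bx$, and a positive one with $(1,\dots,j)$. Therefore
\begin{equation}\label{eq:image}
|\bx-\rho(\bz+\mathbf y)|^2\ge|\bx-\rho\bz|^2+|\mathbf y|^2,\qquad|\mathbf y|\ge c\sum y_{ab}.
\end{equation}
So the integrals converge, and $\mathcal K$ is a smooth solution of the heat equation. For $g\sqrt t\le1$ they also give
\begin{equation}\label{eq:der}
|\nabla_\bx^\ell\mathcal K_t(\bx,\bz)|\le Ct^{-\ell/2}\sum_\rho\big(1+|\bx-\rho\bz|/\sqrt t\big)^\ell p_t^{\otimes j}(\bx-\rho\bz).
\end{equation}

To check \eqref{eq:robin}, pair $\rho$ with $(a\ a{+}1)\circ\rho$. One of the two has a single extra variable $y$. With the other variables fixed, their sum depends on $x=x_{a+1}-x_a$ through
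\[
p_{2t}(x-\zeta)+p_{2t}(x+\zeta)+\int_0^\infty2ge^{gy}p_{2t}(x+\zeta+2y)\,dy
\]
for some $\zeta\in\R$. Integration by parts shows that $2\partial_x+g$ annihilates this at $x=0$.

Next let $\varphi$ be smooth with compact support in the interior of $\WW$. By \eqref{eq:image}, $\int\mathcal K_t(\cdot,\bz)\varphi(\bz)\,d\bz\to\varphi$ uniformly on $\WW$ as $t\to0$. It\^o's formula for Brownian motion reflected in $\WW$ identifies this solution with its Feynman--Kac representation. By \eqref{eq:FK} and continuity,
\[
\mathcal K_t(\bx,\bz)=\sum_\rho\E\prod_a\cZ(0,x_a;t,z_{\rho(a)}).
\]
Thus $j!\,u_t(\bx)=\int\mathcal K_t(\bx,\bz^*)\,\psi^{\otimes j}(d\bz)$, where $\bz^*$ is the increasing rearrangement of $\bz$. The derivative bound follows from \eqref{eq:der}, since $p_{t'}(y')\le Ce^{2|y|/m}p_t(y)$ for $|y-y'|\le1$.
\end{proof}

We can now compare one discrete block followed by one continuous block with two continuous blocks. Put
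\[
\mu_3=\sup_{t,x}|\E(\omega(t,x)-1)^3|,\qquad e_n=(\mu_3+m^{-1})\log n.
\]

\begin{proposition}\label{prop:mom}
Suppose that $[t_i,t_{i+2})$ lies in one strip, and define $u$ with the value of $g$ on that strip. Let $h=t_{i+2}-t_i$ and
\[
\Gamma(x)=\sum_y\sZ(t_i,x;t_{i+1},y)\int\cZ(t_{i+1},y;t_{i+2},z)\,\psi(dz).
\]
Then, uniformly in $\psi$ and in $\bx\in(t_i+2\mathbb Z)^j$,
\[
\Big|\E\prod_{a=1}^j\Gamma(x_a)-u_h(\bx)\Big|\le Ce_n\Phi_h(\bx).
\]
\end{proposition}

\begin{proof}
Let $v$ be the variance on the strip. Let $P$ be the transition operator of $j$ independent simple random walks, and let $M_t(\bx)=\E\prod_a\omega(t_{i+2}-t,x_a)$. The moment in the statement is $\hat u_h(\bx)$, where
\[
\hat u_{h_0}=u_{h_0},\qquad\hat u_t=M_tP\hat u_{t-1}\quad(h_0<t\le h),\qquad h_0=t_{i+2}-t_{i+1}.
\]
Let $\mathcal N(\bx)$ count the pairs $a<b$ with $x_a=x_b$. Then $M_t\ge1$ and $M_t=1+v\mathcal N+O(\mu_3+\beta^4)$, with no error term if $\mathcal N\le1$. We claim that the one-step error $R_t=M_tPu_{t-1}-u_t$ satisfies
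\begin{equation}\label{eq:onestep}
|R_t|\le C\big(m^{-2}+m^{-3/2}\mathbf 1_{\mathcal N\ge1}+(\mu_3+m^{-1})\mathbf 1_{\mathcal N\ge2}\big)\Phi_t.
\end{equation}

By symmetry we may take $\bx\in\WW$. Choose a uniform vector in $\{\pm1\}^j$, sort its entries within each group of equal coordinates of $\bx$, and call the result $\epsilon$. Distinct coordinates differ by at least two. Hence $\bx+\epsilon\in\WW$ and $Pu_{t-1}(\bx)=\mathbf Eu_{t-1}(\bx+\epsilon)$. We expand this using Lemma \ref{lem:reg}.

If $\mathcal N=0$, the terms of order one and three have mean zero. The heat equation then gives $Pu_{t-1}=u_t+O(m^{-2}\Phi_t)$.

If $\mathcal N=1$, say $x_a=x_{a+1}$, then $\mathbf E\epsilon=\frac12(\mathbf e_{a+1}-\mathbf e_a)$, while $\mathbf E\epsilon\epsilon^{\mathsf T}$ is still the identity. By \eqref{eq:robin} and $g\le m^{-1/2}$,
\[
Pu_{t-1}=(1-g/2)u_t+O(m^{-3/2}\Phi_t).
\]
Our choice of $g$ is exactly the one for which $(1+v)(1-g/2)=1$.

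In general, \eqref{eq:robin} gives $(\partial_b-\partial_a)u=-(b-a)gu$ within a group. For a group of size $\ell$ we have $\mathbf E\sum\epsilon_a=0$ and
\[
\mathbf E\sum a\epsilon_a=\tfrac12\mathbf E\sum_{a<b}(\epsilon_b-\epsilon_a)=\tfrac12\tbinom\ell2.
\]
So $Pu_{t-1}=(1-g\mathcal N/2)u_t+O(m^{-1}\Phi_t)$. Since $g/2=v+O(\beta^4)$ and $\beta^4\le m^{-1}$, this proves \eqref{eq:onestep}.

It remains to add up the errors. For $1\le l\le t-h_0$ and $y_*=x+\frac lt(z-x)$,
\[
\sfp_l(y-x)\,(wp_{t-l})(z-y)\le C\,(wp_t)(z-x)\,(wp_{l(t-l)/t})(y-y_*).
\]
Thus $y\mapsto\sfp_l(y-x)U_{t-l}(y)$ has sum at most $CU_t(x)$ and maximum at most $Cl^{-1/2}U_t(x)$. When $\mathcal N\ge\ell$, with $\ell\le2$, at least $\ell$ coordinates are determined by the others. Consequently
\begin{equation}\label{eq:coll}
P^l[\mathbf 1_{\mathcal N\ge\ell}\Phi_{t-l}]\le C(1+l)^{-\ell/2}\Phi_t,\qquad\ell=0,1,2,
\end{equation}
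which also holds for $l=0$. The difference $E_t=\hat u_t-u_t$ vanishes at $h_0$ and obeys
\[
E_t=PE_{t-1}+(1-M_t^{-1})E_t+M_t^{-1}R_t.
\]
Let $A=\sup_{t,\bx}|E_t|/\Phi_t$, which is finite by induction on $t$. Iterating the last identity and using \eqref{eq:onestep} and \eqref{eq:coll}, we obtain $A\le C\beta^2\sqrt m\,A+Ce_n$. As $\beta^2\sqrt m\to0$, the result follows.
\end{proof}

\section{High peaks of Airy sheets}\label{s:peaks}
Let $\cA_1>\cA_2>\cdots$ be the stationary Airy line ensemble, and write $\cA=\cA_1$. We use the following known facts.
\begin{enumerate}
\item[(S1)] The sheet $\cS$ is continuous, and its law is invariant under translations of $\R^2$ and under $(x,y)\mapsto(-x,-y)$. For $x,y\ge0$ we have $\cS(x,y)+\cS(0,0)\ge\cS(x,0)+\cS(0,y)-2xy$. Geodesics of $\cL$ exist \cite{DOV22}.
\item[(S2)] If $x_1\le\dots\le x_l$ and $y_1\ge\dots\ge y_l$, then $(\cS(x_i,y_i))_i$ has the law of $(\cA(y_i-x_i))_i$. This is the shift invariance of \cite{BGW22}; see also \cite[Section 3]{GHZ23}.
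\item[(S3)] Given its values at $-L$, $0$ and $L$, the curve $\cA(x)-x^2$ stochastically dominates on $[-L,L]$ the two independent Brownian bridges of variance $2$ joining these values \cite{CH14}.
\item[(S4)] For $x\le x'$ and $y\le y'$, let $\cL_2(x,x',t;y,y',t')$ be the supremum of the total length of two paths, from $(x,t)$ to $(y,t')$ and from $(x',t)$ to $(y',t')$, which are disjoint on $(t,t')$. It is finite and continuous, and $\cL_2(0,0,0;0,0,t)$ has the law of $t^{1/3}(\cA_1(0)+\cA_2(0))$ \cite{DZ21}.
\item[(S5)] As $x\to\infty$, the density of $\TW$ is $(8\pi x)^{-1}e^{-\frac43x^{3/2}}(1+O(x^{-3/2}))$, and $\PP(\TW<-x)\le Ce^{-cx^3}$ \cite{TW94}.
\end{enumerate}

We begin with the decay of correlations between high values.

\begin{lemma}\label{lem:two}
For $(x,y)$ in a fixed bounded set and $\lambda$ large,
\[
\E e^{\frac\lambda2(\cS(0,0)+\cS(x,y))}\le Ce^{\lambda^3/12-\lambda^2(|x|+|y|)/8}.
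\]
\end{lemma}

\begin{proof}
For $a>0$ we have the identity \cite{Oko02}
\[
J_a(z,z'):=\int_\R e^{ax}\mathrm{Ai}(x+z)\mathrm{Ai}(x+z')\,dx=\frac1{2\sqrt{\pi a}}\exp\Big(\frac{a^3}{12}-\frac{a(z+z')}2-\frac{(z-z')^2}{4a}\Big).
\]
The ensemble is determinantal with the extended Airy kernel \cite{PS02}. Its one-point function gives
\begin{equation}\label{eq:mgf}
\Lambda(a):=\E\sum_ie^{a\cA_i(0)}=\int_0^\infty J_a(z,z)\,dz=\frac{e^{a^3/12}}{2\sqrt\pi a^{3/2}}.
\end{equation}
For $u>0$, its two-point function gives
\begin{align*}
\E e^{\frac\lambda2(\cA(0)+\cA(u))}&\le\Lambda(\lambda/2)^2+\int_0^\infty\!\!\int_{-\infty}^0e^{-u(z-z')}J_{\lambda/2}(z,z')^2\,dz'\,dz\\
&\le\Lambda(\lambda/2)^2+\Lambda(\lambda)e^{-\lambda^2u/4+\lambda u^2/4},
\end{align*}
where we extended the $z'$ integral to $\R$. By (S2), this proves the lemma when $xy\le0$.

By (S1) we may now assume $x,y>0$. Consider geodesics from $(0,0)$ to $(0,1)$ and from $(x,0)$ to $(y,1)$. If they meet, exchanging their ends gives $\cS(0,0)+\cS(x,y)\le\cS(0,y)+\cS(x,0)$. By (S2), the bound above applies to the right side with $u=x+y$.

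If they do not meet, then $\cS(0,0)+\cS(x,y)\le\cL_2(0,x,0;0,y,1)+C$. The variables $\cL_2(0,0,-1;0,x,0)$ and $\cL_2(0,y,1;0,0,2)$ are independent of this one, and with probability at least $1/2$ both exceed $-C$. The sum of all three is at most $\cL_2(0,0,-1;0,0,2)$. At a fixed time, the two-point function of the ensemble is bounded by the product of the one-point functions. So (S4) yields
\[
\E e^{\frac\lambda2\cL_2(0,x,0;0,y,1)}\le e^{C\lambda}\Lambda(3^{1/3}\lambda/2)^2\le e^{C\lambda+\lambda^3/16},
\]
which is smaller than the claimed bound.
\end{proof}

For the rest of the section, all $\tau_r$ are positive and $D:=d-1\ge1$. Define a stationary field on $\R^D$ and its tail function by
\[
W(\bx)=\sum_{r=1}^dW_r(x_{r-1},x_r),\qquad G(s)=\PP(W(0)>s),
\]
with $x_0=x_d=0$. The level $s$ is large, and $\lambda=2\sqrt s$. We write $H_r=W_r(0,0)$.

\begin{lemma}\label{lem:G}
With $k$ the number of erased strips,
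\begin{equation}\label{eq:G}
G(s)=\big(1+O(\lambda^{-1})\big)\,\PP(\TW>s)\,\big(\sqrt{32\pi}\,s^{3/4}\big)^{k-D}\prod_{r:\,c_r>0}\theta_r^{-1/2}.
\end{equation}
Moreover, for each active strip $r$ and each $|\bx|\le1$,
\begin{align}
\PP\big(W(0)>s-1,\ H_r>\theta_rs+\lambda^{3/2}\big)&\le e^{-\lambda^2/2}G(s),\label{eq:share}\\
\PP\big(W(0)>s,\ W(\bx)>s\big)&\le\lambda^Ce^{-c\lambda^2|\bx|}G(s).\label{eq:pair}
\end{align}
\end{lemma}

\begin{proof}
The $d-k$ nonzero variables $H_r$ are independent. By (S5), the density of $H_r$ at large $h$ is $(8\pi h)^{-1}\exp(-\frac43\theta_r^{-1/2}h^{3/2})(1+O(h^{-3/2}))$. On the hyperplane $\sum h_r=z$, the convex function $\frac43\sum\theta_r^{-1/2}(h_r)_+^{3/2}$ has minimum $\frac43z^{3/2}$ at $h_r=\theta_rz$. Its second derivatives there are $(\theta_r\sqrt z)^{-1}$. Laplace's method shows that $W(0)$ has density
\[
\big(1+O(z^{-1/2})\big)\frac{e^{-\frac43z^{3/2}}}{(2\pi\sqrt z)^{1/2}}\prod_{r:\,c_r>0}\frac{(2\pi\theta_r\sqrt z)^{1/2}}{8\pi\theta_rz}.
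\]
Integrating gives \eqref{eq:G}. In particular, $e^{-\lambda s+\lambda^3/12}=e^{-\frac43s^{3/2}}\le\lambda^CG(s)$.

By \eqref{eq:mgf}, $\E e^{aH_r}\le e^{\theta_ra^3/12}$ for large $a$. Markov's inequality for $e^{\lambda W(0)+\sqrt\lambda H_r}$ now gives \eqref{eq:share}. For \eqref{eq:pair}, apply Markov's inequality to $e^{\frac\lambda2(W(0)+W(\bx))}$ and use Lemma \ref{lem:two} for each sheet. Every coordinate of $\bx$ contributes to the decay, because it borders an active strip.
\end{proof}

Two consequences of \eqref{eq:G} will be used:
\begin{equation}\label{eq:ratio}
\frac{G(s+u/\lambda)}{G(s)}=e^{-u}\big(1+O(\lambda^{-1})\big)\quad(|u|\le\lambda),\qquad\frac{G(s+z)}{G(s)}\le Ce^{-\lambda z}\quad(z\ge0).
\end{equation}

\subsection{Measure of a peak in a small box}
Peaks of height $s$ have width of order $\lambda^{-2}$, so we put
\[
\zeta(\bx)=\lambda\big(W(\bx/\lambda^2)-s\big),\qquad\gamma_r=c_r+c_{r+1}\quad(1\le r\le D).
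\]
We recall the Brownian case of Pickands' constants \cite{Pic69}. For a standard Brownian motion $B$ and $\gamma,\delta>0$, the limit
\[
\mathcal H_\delta(\gamma)=\lim_{K\to\infty}K^{-1}\,\E\max_{t\in\delta\mathbb Z\cap[0,K]}e^{\sqrt{2\gamma}B(t)-\gamma t}
\]
exists and is positive, and $\mathcal H_\delta(\gamma)\to\gamma$ as $\delta\to0$.

\begin{proposition}\label{prop:box}
Let $K=K(s)\to\infty$ be integers with $K\le\log^2\lambda$, and fix $\delta$ with $1/\delta\in\mathbb N$. As $s\to\infty$, uniformly for $u$ in a bounded set,
\begin{align}
\PP\Big(\max_{\delta\mathbb Z^D\cap[0,K]^D}\zeta>u\Big)&\sim e^{-u}G(s)K^D\prod_{r=1}^D\mathcal H_\delta(\gamma_r),\label{eq:grid}\\
\PP\Big(\sup_{[0,K]^D}\zeta>u\Big)&\le(1+o(1))\,e^{-u}G(s)K^D\prod_{r=1}^D\gamma_r.\label{eq:box}
\end{align}
We also have $\PP(\sup_{[0,1]^D}\zeta>0)\le CG(s)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a lower bound on $\zeta$.} For an active strip and $x\ge0$, put $A_r(x)=W_r(0,x)$ and $A_r(-x)=W_r(x,0)$. By (S2), $A_r$ is a rescaled copy of $\cA$. Apply (S3) to $A_r(x)-x^2/\tau_r$, with $L_r=c_r\tau_r\lambda/2$, and note that $L_r^2/\tau_r=\theta_rs$. On an enlarged probability space we obtain
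\begin{equation}\label{eq:tent}
A_r(\pm x)-H_r\ge B_r^\pm(x)-\frac x{L_r}\Big(B_r^\pm(L_r)+H_r+\theta_rs-A_r(\pm L_r)\Big),\qquad0\le x\le L_r.
\end{equation}
Here the $B_r^\pm$ are independent Brownian motions of variance $2c_r$, jointly independent of all the $H_r$ and $A_r(\pm L_r)$.

Let $\mathcal G$ be the event that, for each active strip and both signs,
\[
H_r\le\theta_rs+\lambda^{3/2},\qquad A_r(\pm L_r)\ge-\lambda^{3/2},\qquad B_r^\pm(L_r)\le\lambda^{3/2}.
\]
The first condition is controlled by \eqref{eq:share}. The second fails with probability at most $Ce^{-c\lambda^{9/2}}$, while $G(s)\ge e^{-C\lambda^3}$. The third fails with probability at most $e^{-c\lambda^2}$, independently of $W(0)$. Using \eqref{eq:ratio}, we get
\begin{equation}\label{eq:good}
\PP(W(0)>s-1,\ \mathcal G^c)\le e^{-c\lambda^2}G(s).
\end{equation}
Now $2\theta_rs/L_r=c_r\lambda$. Combining \eqref{eq:tent} with the inequality in (S1), we find that on $\mathcal G$,
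\begin{equation}\label{eq:lower}
\zeta(\bx)\ge\zeta(0)+Y(\bx)-\lambda^{-1/3},\qquad\bx\in[0,K]^D,
\end{equation}
since all errors are $O(K\lambda^{-1/2})$. Here
\[
Y(\bx)=\sum_{r=1}^D\Big(\lambda(B_r^++B_{r+1}^-)(x_r/\lambda^2)-\gamma_rx_r\Big),
\]
with $B_r^\pm=0$ for erased strips. The summands are independent Brownian motions with variance $2\gamma_r$ and drift $-\gamma_r$, and they are independent of $\zeta(0)$.

\emph{Step 2: the lower bound is sharp.} Define the events
\[
\mathcal U_\bx=\{\zeta(\bx)>u\},\qquad\mathcal V_\bx=\{\zeta(0)>-\lambda,\ \zeta(0)+Y(\bx)>u+\lambda^{-1/3}\}.
\]
Let $F\subset[0,K]^D$ be finite and nonempty, and put $M=\max_FY$. We have $\E e^M\ge1$, and $\PP(|M|>y)\le Ce^{-cy^2/K}$ for $y\ge\lambda/2$. Conditioning on $Y$ and using \eqref{eq:ratio} therefore gives
\begin{equation}\label{eq:V}
\PP\Big(\bigcup_{\bx\in F}\mathcal V_\bx\Big)=\big(1+O(\lambda^{-1/3})\big)e^{-u}G(s)\,\E e^M.
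\end{equation}
For a single point, $\E e^{Y(\bx)}=1$. On the other hand, $\PP(\mathcal U_\bx)=G(s+u/\lambda)$ by stationarity. So the probabilities of $\mathcal U_\bx$ and $\mathcal V_\bx$ differ by $O(\lambda^{-1/3}G(s))$. By \eqref{eq:lower}, $\mathcal V_\bx\cap\mathcal G\subset\mathcal U_\bx$. Together with \eqref{eq:good}, this forces
\[
\PP(\mathcal U_\bx\triangle\mathcal V_\bx)\le C\lambda^{-1/3}G(s).
\]
Take $F=\delta\mathbb Z^D\cap[0,K]^D$ and sum this bound over its $O(K^D)$ points. Since $\E e^M\sim K^D\prod\mathcal H_\delta(\gamma_r)$, \eqref{eq:V} gives \eqref{eq:grid}.

\emph{Step 3: removing the grid.} Put $\Xi=(\zeta-u+1)_+$. For $0\le t\le1$ and $j\ge2$,
\[
\E\big(\Xi(0)-\Xi(t\mathbf e_r)\big)_+^j\le\E\Big[\big(\zeta(0)-\zeta(t\mathbf e_r)\big)_+^j;\ \zeta(0)>u-1\Big].
\]
The event on the right has probability at least $e^{-C\lambda^3}$. By (S5), conditionally on it, all the $H_r$ and $A_r(\pm L_r)$ have $L^j$ norms $O(\lambda^2)$. The conditioning does not affect the $B_r^\pm$. So \eqref{eq:tent} bounds the right side by $Ct^{j/2}G(s)$. The symmetries in (S1) and the triangle inequality then give
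\[
\E|\Xi(\bx)-\Xi(\bx')|^j\le C|\bx-\bx'|^{j/2}G(s),\qquad\bx,\bx'\in[0,1]^D.
\]
Fix $j$ large. Kolmogorov's criterion and Markov's inequality show that for $\eta\in(0,1]$,
\begin{equation}\label{eq:disc}
\PP\Big(\sup_{[0,1]^D}\zeta>u,\ \max_{\delta\mathbb Z^D\cap[0,1]^D}\zeta\le u-\eta\Big)\le C\delta\eta^{-j}G(s),
\end{equation}
with $C$ independent of $\delta$ and $\eta$. The choice $\delta=\eta=1$ proves the last assertion. For \eqref{eq:box}, sum \eqref{eq:disc} over the $K^D$ unit cubes and apply \eqref{eq:grid} at level $u-\eta$. Then let $s\to\infty$, $\delta\to0$ and $\eta\to0$, in this order.
\end{proof}

\section{Proof of Main Theorems}\label{s:proofs}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Put $b=(T/2)^{1/3}$, so that $b\sim(4\sigma^4\beta^4n)^{1/3}\to\infty$. Since $\omega_{n,n}\to1$ in probability, it suffices to study $(\log\sZ(0,0;2n,0)+T/24)/b$.

\emph{Step 1: replacing blocks.} For $0\le i\le N-1$, let
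\[
Z^{(i)}=\sum_x\sZ(0,0;t_i,x)\,\cZ(t_i,x;2n,0),
\]
so that $Z^{(0)}=\cZ(0,0;2n,0)$. Fix $i\le N-2$, and condition on the weights before time $t_i$ and on the white noise after time $t_{i+2}$. This determines $\nu_i$ and $D_i$ in \eqref{eq:nu}. Assume that the bound of Proposition \ref{prop:steep} holds, and set $V=Z^{(i)}/D_i$ and $V'=Z^{(i+1)}/D_i$.

If $[t_i,t_{i+2})$ lies in one strip, Proposition \ref{prop:mom} with $\psi=\psi_i$ gives
\begin{equation}\label{eq:match}
|\E V^j-\E V'^j|\le Ce_n\Big(\int w(z-x)\,d\nu_i\Big)^j\le e_n(\log n)^C
\end{equation}
for each fixed $j$. For $j=1$ this holds for every $i$, because the conditional means do not depend on the strength of the disorder in the two blocks. We have $\E V=1$. By Lemma \ref{lem:short} and Minkowski's inequality, $V$ and $V'$ are within $C\varepsilon$ of their means in $L^j$. Hence
\begin{equation}\label{eq:near}
\|V-1\|_j+\|V'-1\|_j\le C\varepsilon.
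\end{equation}

Let $f$ be smooth with compact support, and put $F(y)=f((\log y+\log D_i+T/24)/b)$. The function $F$ is bounded, and each of its derivatives is $O(1/b)$ on $[1/2,\infty)$. So it differs from its Taylor polynomial of degree $j-1$ at $1$ by at most $C|y-1|^j$, for all $y>0$. Choose $j$ with $\varepsilon^j\le n^{-10}$. By \eqref{eq:match} and \eqref{eq:near},
\[
|\E F(V)-\E F(V')|\le b^{-1}e_n(\log n)^C+Cn^{-10}.
\]
For the at most $2d$ values of $i$ where the two blocks meet several strips, \eqref{eq:near} gives the bound $C\varepsilon$ instead. Removing the conditioning and summing over $i$, the total error in passing from $Z^{(0)}$ to $Z^{(N-1)}$ is at most
\[
Nb^{-1}e_n(\log n)^C+o(1)\le n^{2/3}\beta^{8/3-\delta_0}(\mu_3+\beta^{4-\delta_0})(\log n)^C+o(1).
\]
Since $\mu_3=O(\beta^3)$, this tends to zero if $\alpha>2/17$ and $\delta_0$ is small. If $\mu_3=O(\beta^4)$, then $\alpha>1/10$ suffices.

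Finally, take $i=N-2$ and $V''=\sZ(0,0;2n,0)/D_i$. With $h=t_N-t_{N-2}$, its conditional mean is $\int(\sfp_h/p_h)(z-x)\,d\nu_i$. This tends to $2$ in probability, by Proposition \ref{prop:steep} and the local limit theorem. Lemma \ref{lem:short} then gives $V''\to2$, and \eqref{eq:near} gives $\sZ(0,0;2n,0)/Z^{(N-1)}\to2$ in probability. It remains to prove the theorem for $\cZ(0,0;2n,0)$.

\emph{Step 2: the continuum limit.} Let $\mathcal R_t(x,y)$ be the ratio $\cZ(0,x;t,y)/p_t(y-x)$ for $g\equiv1$, and put
\[
\cS^t(x,y)=(t/2)^{-1/3}\big(\log\mathcal R_t(2^{1/3}t^{2/3}x,\,2^{1/3}t^{2/3}y)+t/24\big).
\]
Wu \cite{Wu23} proved that $\cS^t\to\cS$ in law as $t\to\infty$, uniformly on compact sets. The law of $\cS^t$ is invariant under translations and under exchanging the two variables \cite{AJRS22}. By the spatial increment estimate of \cite{CGH21}, $\|\cS^t(0,y)-\cS^t(0,0)\|_j\le C|y|^{1/2}$ for $|y|\le1$, uniformly in large $t$. Applying Kolmogorov's criterion on unit squares, we conclude that $\sup_{x,y}|\cS^t(x,y)|/(1+|x|+|y|)^{3/2}$ is tight.

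On an active strip, Brownian scaling shows that $\cZ/p$ has the law of $\mathcal R_{T_r}(g_rx,g_ry)$, with $T_r=g_r^2(n_r-n_{r-1})$. On an erased strip this ratio equals one. Let $\bx$ be the vector of positions at times $n_1,\dots,n_{d-1}$ of a Brownian bridge of length $2n$, divided by $2\sqrt{nb}$. The Chapman--Kolmogorov identity gives
\[
\cZ(0,0;2n,0)\overset d=p_{2n}(0)\,e^{-T/24}\,\mathbf E\,e^{bW^{(n)}(\bx)},
\]
where $\mathbf E$ averages over the bridge and, with independent sheets,
\[
W^{(n)}(\bx)=\sum_{r:\,c_r>0}(T_r/T)^{1/3}\cS_r^{T_r}(l_rx_{r-1},l_rx_r),\qquad l_r=\frac{2g_r\sqrt{nb}}{2^{1/3}T_r^{2/3}}.
\]
Here $T_r/T\to\theta_r$ and $l_r\to c_r\theta_r^{-2/3}$. By the Skorokhod representation along subsequences, we may assume that almost surely $W^{(n)}(\bx)\to\sum_rW_r(x_{r-1},x_r)$ locally uniformly, with $W^{(n)}(\bx)/(1+|\bx|)^{3/2}$ bounded in $n$ and $\bx$.

The vector $\bx$ has covariance $\Sigma_n/2b$, where $\Sigma_n$ converges to the covariance of a standard Brownian bridge at the times $\tau_1+\dots+\tau_r$. Laplace's method gives
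\[
\frac1b\log\mathbf E\,e^{bW^{(n)}(\bx)}=\frac1b\log\int e^{b(W^{(n)}(\Sigma_n^{1/2}\bz)-|\bz|^2)}\,d\bz+o(1)\longrightarrow X,
\]
also when some $\tau_r$ vanish. Since $\log p_{2n}(0)=o(b)$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
The case $d=1$ is immediate, so let $D=d-1\ge1$. Write $X=\sup(W-q)$, where $q(\bx)=\sum_r(x_r-x_{r-1})^2/\tau_r$. We claim that
\begin{equation}\label{eq:claim}
\PP(X>s)\sim G(s)\,\lambda^{3D/2}\prod_{r=1}^D\gamma_r\int_{\R^D}e^{-q}.
\end{equation}
Fix a large $R$ and let $K=\lfloor\log^2\lambda\rfloor$. Tile $\R^D$ by cubes of side $K\lambda^{-2}$, and keep those which meet $\{\lambda q\le R\}$. On each of them, $\lambda q$ varies by $o(1)$. By stationarity, \eqref{eq:box} and a Riemann sum,
\[
\PP\Big(\sup_{\lambda q\le R}(W-q)>s\Big)\le(1+o(1))\,G(s)\,\lambda^{3D/2}\prod_r\gamma_r\int_{q\le R}e^{-q}.
\]

Cover the rest of $\R^D$ by cubes of side $\lambda^{-2}$. Let $z$ be the minimum of $q$ on such a cube. Subdivide it and apply the last assertion of Proposition \ref{prop:box} at level $s+z$. By \eqref{eq:ratio}, the probability that $W-q$ exceeds $s$ on the cube is at most
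\[
C(1+z/s)^DG(s+z)\le CG(s)e^{-\lambda z/2}.
\]
These bounds add up to at most $Ce^{-cR}G(s)\lambda^{3D/2}$, with constants independent of $R$. Letting $R\to\infty$ proves the upper bound in \eqref{eq:claim}.

For the lower bound, shrink each of the kept cubes towards its lowest corner to side $\lfloor K-K^{3/4}\rfloor\lambda^{-2}$, and place in it a grid of mesh $\delta\lambda^{-2}$. Consider the events that $W-q$ exceeds $s$ somewhere on one of these grids. By \eqref{eq:grid}, their probabilities add up to
\[
(1+o(1))\,G(s)\,\lambda^{3D/2}\prod_r\mathcal H_\delta(\gamma_r)\int_{q\le R}e^{-q}.
\]
There are at most $\lambda^C$ grid points, and the distance between points of different grids lies between $K^{3/4}\lambda^{-2}$ and $1$. By \eqref{eq:pair}, the pairwise intersections have total probability at most $\lambda^Ce^{-cK^{3/4}}G(s)=o(G(s))$. Apply Bonferroni's inequality, and then let $\delta\to0$ and $R\to\infty$. This proves \eqref{eq:claim}.

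Since $\sum\tau_r=1$, we have $\int e^{-q}=\pi^{D/2}\prod_r\sqrt{\tau_r}$. Also $2\sqrt\pi\lambda^{3/2}=\sqrt{32\pi}\,s^{3/4}$. So \eqref{eq:claim} reads
\[
\PP(X>s)\sim G(s)\big(\sqrt{32\pi}\,s^{3/4}\big)^D\prod_{r=1}^{d-1}\frac{c_r+c_{r+1}}2\prod_{r=1}^d\sqrt{\tau_r}.
\]
Now insert \eqref{eq:G} and use $\sqrt{\tau_r/\theta_r}=1/c_r$ on the active strips.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Delete from \eqref{eq:X} the strips with $\tau_r=0$. If no erased strip remains, then all remaining $c_r$ equal one. The composition law of the directed landscape then gives $X\overset d=\cL(0,0;0,1)\overset d=\TW$.

Conversely, let $X$ and $X'$ be two variables as in Theorem \ref{thm:tail}, and suppose that $X\overset d=aX'+a'$ with $a>0$. Both have logarithmic tail $-\frac43s^{3/2}+O(\log s)$. Comparing terms of order $s^{3/2}$ gives $a=1$, and comparing terms of order $s^{1/2}$ gives $a'=0$. Hence $X$ and $X'$ have the same $k$ and $\kappa$. If $\log Z_n$ has a GUE limit under some normalization, then Theorem \ref{thm:limit} and the convergence of types theorem put us in this situation with $X'=\TW$. Thus $k=0$, and every erased strip has width $o(n)$.
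\end{proof}

\end{document}
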